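# The Limit of Rank Discovery: A Tight M/4 Threshold for Bilinear Regression with M Modules

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive-rank fine-tuning tries to fit a task with as few rank-1 components as possible, counted over all adapter modules. AdaPaD [1] proves that parallel deflation solves this problem for one module, and shares the budget among modules by a heuristic. We determine how far the guarantee can be extended to $M$ modules that write to a common output. Giving every module the rank of the target uses at most $M$ times the minimum total rank. We prove that no polynomial-time method can guarantee a factor below $M/4$, for any fixed $M\ge5$, unless $\mathrm{FPT}=\mathrm{W}[1]$. The bound persists for least squares with any constant slack in the loss. For exact fitting we match it: a randomized polynomial-time algorithm comes arbitrarily close to the factor $M/4$ when $4$ divides $M$, and to at most $M/4+1/M$ in general. The minimum total rank therefore has an approximation scheme for up to four modules and, under a standard hypothesis, none for five or more.

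## 1 Introduction

Low-Rank Adaptation (LoRA) [2] fine-tunes a network by attaching a low-rank update to each of many modules. The size of the adapter is governed by the sum of their ranks. AdaLoRA [3], IncreLoRA [4] and AdaPaD [1] try to keep this sum small by choosing the ranks during training.

Su, Liao and Kyrillidis [1] analyze AdaPaD in the bilinear regression model. For one module, its rank-1 workers converge to the singular components of the target, so no component is wasted. The full algorithm spends a shared budget on 72 or 196 modules, while the analysis treats each module alone. This leaves a question: how close to the minimum total rank can any efficient method get when modules interact?

We answer it for the simplest interaction, in which the outputs of the modules are added. The lower bound then applies to every model class that contains this one.

**Key insight: a fixed code that looks generic to every solution.** A linear code of rate $1/2$, split among $M$ modules, transmits a rank-$t$ target at total rank $2t$. We offer many slightly smaller subcodes, one for each set of a Set Cover instance. A small cover lets almost all of the target pass through the chosen subcodes, at total rank about $2t$.

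Conversely, a fit of total rank at most $Mt/2$ has large kernels. We show that these kernels are compatible with only boundedly many subcodes, and that those subcodes form a cover. The difficulty is that the fit is chosen after the code and has more free parameters than the code, so a union bound fails. We instead take a direct sum of all small codes on a grid. Whatever the fit, the average summand is nearly generic for it.

**Contributions.**

- **C1. Lower bound** (Theorem 1). For each fixed $M\ge5$, approximating the minimum total rank within any factor below $M/4$ is W[1]-hard.
- **C2. Matching algorithm** (Theorem 2). The factor $M/4$ is attained up to an additive $1/M$, which disappears when $4\mid M$. For $M\le4$ the algorithm is an approximation scheme.
- **C3. Inexact fits** (Theorem 4). The lower bound holds for least squares with a full-rank input matrix, even if the loss may be any constant times larger.

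**Related work.**

*Deflation and adaptive rank.* The analyses of sequential and parallel deflation [1, 5, 6] concern a single matrix. Recent allocation methods for merging and compressing adapters optimize scores that add up over components or modules [7, 8]. Greedy rank-1 methods have bicriteria guarantees in terms of a restricted condition number [9]. Our bounds depend only on $M$.

*Hardness.* Sparse regression is the case of one-dimensional modules. It is NP-hard [10] and hard to approximate [11], and a recent lower bound under the Small-Set Expansion Hypothesis is nearly linear in the condition number [12]. These results need $M$ to grow, since for fixed $M$ one can try every support. The least-squares problem with prescribed ranks also arises in distributed compression [13] and is NP-hard in general [14]. We know of no earlier lower bound linear in $M$.

*Algorithms.* The rank median problem $\min_Z\sum_i\operatorname{rank}(C_i-Z)$ is a special case of ours. A $4/3$-approximation is known for three matrices [15]. Theorem 2 gives an approximation scheme for up to four.

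*Techniques we build on.* We reduce from parameterized Set Cover [16, 17]. Lemma 6 is a quantitative special case of Crawley-Boevey's theorem on maps into a general quiver representation [18], and is related to blow-up bounds for noncommutative rank [19]. Lemma 7 counts zeros of a determinant with multiplicity, as in the construction of subspace designs [20]. The algorithm uses the classification of four subspaces [21, 22]. Cutting such systems into bounded pieces is the notion of hyperfiniteness studied by Elek [23] and Eckert [24].

## 2 Background and Problem Setup

**Bilinear Regression with $M$ Modules.** The input consists of rational matrices $X_i\in\mathbb R^{d_i\times n}$, for $i\in[M]$, and $Y\in\mathbb R^{m\times n}$. An *exact fit* is a tuple $W=(W_1,\dots,W_M)$ of real matrices with

$$Y=\sum_{i=1}^M W_iX_i. \tag{1}$$

Its *total rank* is $B(W)=\sum_i\operatorname{rank}W_i$, the quantity that AdaPaD's shared budget controls. An instance is *feasible* if it has an exact fit, and $B^\star$ is then the minimum total rank. The *loss* of any tuple $W$ is $\|Y-\sum_iW_iX_i\|_F^2$. We write $t=\operatorname{rank}Y\ge1$, and $X$ for the vertical stack of the $X_i$. The case $M=1$ is the model analyzed in [1].

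**The Uniform Baseline.** Deflation on the stacked input $X$ fits a feasible $Y$ with $t$ components. Splitting each component among the modules gives total rank at most $Mt$. Since $B^\star\ge t$, this is an $M$-approximation.

**Subspace Systems.** A *system* $\mathcal T=(T;K_1,\dots,K_M)$ is a finite-dimensional real vector space with $M$ subspaces. Isomorphisms and direct sums respect the subspaces. A fit defines a system through $K_i=\ker W_i^\top$, so low rank means large $K_i$.

Fix a rational $\kappa\in(0,1)$. We call $\mathcal T$ *heavy* if every linear map $q$ defined on $T$ satisfies

$$\frac1M\sum_{i=1}^M\dim q(K_i)\ \ge\ \kappa\operatorname{rank}q. \tag{2}$$

The image of a heavy system under a surjection is heavy. For matrices $A_1,\dots,A_M$ with $D$ columns and vertical stack $A$, define

$$\operatorname{Hom}(\mathcal T,A)=\{\phi:T\to\mathbb R^D\text{ linear}\ :\ A_i\phi(K_i)=0\text{ for all }i\}.$$

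### 2.1 Assumptions

**Assumption 1.** For no computable $f$ does $k$-Clique have a bounded-error randomized algorithm with running time $f(k)\cdot\mathrm{poly}(\text{input size})$.

This is the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$, and it follows from the randomized Exponential Time Hypothesis. Our reductions are deterministic, so $\mathrm{FPT}\ne\mathrm W[1]$ suffices against deterministic algorithms.

## 3 The Hard Instance and the Algorithm

**The Code.** Fix $M\ge5$, rationals $\kappa,\varepsilon\in(0,1)$, and a cover size $k$. Set

$$\beta=\frac1{\lceil Mk/\varepsilon\rceil},\qquad \eta=\frac{\beta^2}{4M}.$$

Let $d\ge16/\eta^2$ be the least integer for which $\beta d$ and $p=d/\kappa$ are integers. Let $g=\lceil4pd/\eta\rceil$.

A *block* is a list of vectors $a_1,\dots,a_p\in[g]^d$ that span $\mathbb R^d$, together with labels $i_1,\dots,i_p\in[M]$. Let $J$ be the number of blocks and let $D=Jd$. Give each block its own $d$ coordinates of $\mathbb R^D$. The matrix $A_i$ has one row for every vector labelled $i$ in every block, placed in that block's coordinates.

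By symmetry of the labels, each $A_i$ has $s=D/(\kappa M)$ rows. Their stack $A$ is injective. Let $A^+$ be a rational left inverse of $A$.

**The Checks.** Put $b=\beta D$ and $\Phi=D^{2bD}$. Number the entries of a $b\times D$ matrix by $\ell=0,\dots,bD-1$, and let $R(x)$ be the matrix whose $\ell$-th entry is $x^{D^{2\ell}}$. By uniqueness of base-$D^2$ expansions:

> **(K)** Substituting $R(x)$ maps distinct monomials in the entries, with all exponents below $D^2$, to distinct powers of $x$ with exponents below $\Phi$.

Everything so far is computable from $k$ and the fixed constants.

**The Instance.** Let $S_1,\dots,S_N$ be sets with union $U$. We may assume that every element lies in at least $\Phi$ sets, because repeating sets does not change the size of a minimum cover.

For each module $i$ and each pair $(u,c)$ with $u\in S_c$, introduce an unknown $V_{i,uc}\in\mathbb R^{s\times D}$. Stacking these over the pairs gives $W_i^\top$. Stacking them over the modules gives $V_{uc}$. With $F_{uc}:=A^+V_{uc}$, impose

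$$V_{uc}-AF_{uc}=0,\qquad R(c)F_{uc}=0,\qquad \sum_{c:\,u\in S_c}F_{uc}=I_D. \tag{3}$$

Each left-hand side is a fixed rational matrix times the stack of the $W_i^\top$. The transpose of (3) is therefore an instance of (1), with $Y=[\,0\ \ I_D\ \cdots\ I_D\,]$ and $m=t=D$. It can be written down in time $f(k)\,\mathrm{poly}(N,|U|)$ for a computable $f$.

**Four-Group Rank Discovery.** The algorithm merges the modules into four groups and guesses the four kernels up to a change of basis. Fix a constant $L$. A *shape* consists of at most $L$ types. Type $j$ has a dimension $t_j\le L$, a multiplicity $\nu_j$, and four integers $0\le h_{aj}\le t_j$. We require $\sum_j\nu_jt_j=t$.

Let $\theta$ collect the entries of unknown matrices $H_{aj}\in\mathbb R^{h_{aj}\times t_j}$, and put $H_a(\theta)=\bigoplus_jI_{\nu_j}\otimes H_{aj}$.

**Algorithm 1.**

1. Replace $Y$ by $t$ rows that span its row space.
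2. Split $[M]$ into four groups whose sizes $\mu_1,\dots,\mu_4$ differ by at most one. Groups may be empty.
3. For each of the $M$ cyclic shifts of this partition, let $\bar X_a$ stack the inputs of group $a$. For each shape, search as in Appendix B.3 for $\theta,G,Z_1,\dots,Z_4$ such that $G$ is invertible, every $H_{aj}$ has full row rank, and
$$GY=\sum_{a=1}^4Z_a\bar X_a,\qquad H_a(\theta)Z_a=0\quad(a=1,\dots,4). \tag{4}$$
4. Among the successful searches, take one with the least *score* $\sum_a\mu_a\bigl(t-\sum_j\nu_jh_{aj}\bigr)$. Split $G^{-1}Z_a$ among the modules of group $a$, and restore the dependent rows of $Y$.

## 4 Theoretical Guarantees

**Scope.** The results are worst-case statements about model (1). The lower bounds place no restriction on how an algorithm trains, scores, grows or prunes components. Proofs are in Appendix B.

**Main Hardness Result.**

**Theorem 1 (Hardness of rank discovery).** *Fix $M$ and rationals $\kappa,\varepsilon\in(0,1)$ with $1/\kappa+\varepsilon\le(1-\kappa)M$. On feasible instances, it is W[1]-hard, with parameter $t$, to distinguish two cases:*

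- *(Yes) Some exact fit has $\operatorname{rank}W_i\le(1/\kappa+\varepsilon)\,t/M$ for every $i$.*
- *(No) Every exact fit has total rank greater than $(1-\kappa)Mt$.*

The ratio between the two totals approaches $\kappa(1-\kappa)M$. This equals $M/4$ at $\kappa=1/2$.

*Remark 1 (Interpretation).* Take $M=196$ and $\kappa=1/14$. It is then hard to tell whether the budget $Mt$ of the uniform baseline can be cut by more than 92%, or cannot be cut by even 8%. The ranks in the Yes case are known in advance, so a better importance score does not help.

*Remark 2 (Spectral gaps).* The instance has $YY^\top=|U|\,I$. Multiplying $Y$ on the left by an invertible diagonal matrix changes none of the attainable ranks. Theorem 1 therefore also holds for targets with distinct singular values, as assumed in [1].

**Matching Upper Bound.** With $j=M\bmod4$, let

$$\gamma_M=\frac1M\sum_{a=1}^4\mu_a^2=\frac M4+\frac{j(4-j)}{4M}.$$

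**Theorem 2 (Approximation).** *For every $\varepsilon>0$ there is an $L$ with the following property. On every feasible instance, Algorithm 1 runs in polynomial time and, with probability at least $3/4$, returns an exact fit with real algebraic entries and total rank at most $(1+\varepsilon)\gamma_MB^\star$. Here $M$ may be part of the input.*

**Corollary 3 (Threshold).** *Let $\alpha_M$ be the infimum of the approximation factors for $B^\star$ attainable in randomized polynomial time with $M$ modules. Under Assumption 1,*

$$\max\{1,M/4\}\ \le\ \alpha_M\ \le\ \gamma_M\ \le\ M/4+1/M.$$

*In particular, $\alpha_M=M/4$ when $4\mid M$, and $\alpha_M=1$ if and only if $M\le4$.*

| Modules $M$ | 2 | 4 | 5 | 6 | 8 | 72 | 196 |
|---|---|---|---|---|---|---|---|
| Uniform baseline | 2 | 4 | 5 | 6 | 8 | 72 | 196 |
| Upper bound $\gamma_M$ | 1 | 1 | 7/5 | 5/3 | 2 | 18 | 49 |
| Lower bound | 1 | 1 | 5/4 | 3/2 | 2 | 18 | 49 |

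**Inexact Fits.** The estimation bounds of [1] assume $\sigma_{\min}(X)>0$. An exact fit is then unique, but the obstruction remains for approximate fits.

**Theorem 4 (Least squares).** *Fix $M,\kappa,\varepsilon$ as in Theorem 1, and an integer $C\ge1$. Given an instance in which $X$ has full row rank, and a rational $\tau>0$, it is W[1]-hard, with parameter $t$, to distinguish two cases:*

- *(Yes) Some $W$ with $B(W)\le(1/\kappa+\varepsilon)t$ has loss at most $\tau$.*
- *(No) Every $W$ with $B(W)\le(1-\kappa)Mt$ has loss greater than $C\tau$.*

A tuple of total rank $B$ is a rank-at-most-$B$ update on the stacked input. Rank-$B$ deflation on that input therefore matches its loss at total rank at most $MB$. Under Assumption 1, the best efficient budget overhead for least squares is thus $\Theta(M)$.

## 5 Discussion and Conclusion

Deflation finds the minimum rank for one module. For exact fitting, this optimality extends up to a factor $1+\varepsilon$ to four additive modules, and no further. With more modules, the best worst-case guarantee improves on the uniform baseline by a factor of essentially four. A stronger theorem for AdaPaD, or for any other efficient rank discovery method, must assume something about how the inputs of different modules relate. Spectral gaps of the target are not enough.

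**Limitations and future work.** We prove W[1]-hardness rather than NP-hardness, because the code has dimension exponential in a power of $k$. The hard instances have very large $t$, and those of Theorem 4 are badly conditioned. They do not contradict the savings measured in [1]. Algorithm 1 serves to locate the threshold and is not practical. Two gaps remain: an interval of length at most $1/M$ when $M>4$ and $4\nmid M$, and the range between $M/4$ and $M$ for least squares.

## References

[1] B. Su, F. Liao, A. Kyrillidis. AdaPaD: Adaptive parallel deflation for PEFT with self-correcting rank discovery. arXiv:2605.10741, 2026.

[2] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[3] Q. Zhang et al. Adaptive budget allocation for parameter-efficient fine-tuning. ICLR, 2023.

[4] F. Zhang et al. IncreLoRA: Incremental parameter allocation method for parameter-efficient fine-tuning. Preprint, 2023.

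[5] M. A. Vandchali, F. Liao, A. Kyrillidis. One rank at a time: Cascading error dynamics in sequential learning. arXiv:2505.22602, 2025.

[6] F. Liao, W. Su, A. Kyrillidis. Provable model-parallel distributed principal component analysis with parallel deflation. arXiv:2502.17615, 2025.

[7] A. Amballa et al. Not all ranks are equal: Budget-aware LoRA merging across tasks. arXiv:2609.22237, 2026.

[8] S. Li, T. Voigt. LoRA on a budget: Function-aware post-hoc compression for adapter fleets. arXiv:2610.36386, 2026.

[9] R. Khanna, E. Elenberg, A. Dimakis, S. Negahban. On approximation guarantees for greedy low rank optimization. arXiv:1703.02721, 2017.

[10] B. Natarajan. Sparse approximate solutions to linear systems. SIAM J. Comput., 1995.

[11] D. Foster, H. Karloff, J. Thaler. Variable selection is hard. COLT, 2015.

[12] H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

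[13] M. Gastpar, P. L. Dragotti, M. Vetterli. The distributed Karhunen–Loève transform. IEEE Trans. Inf. Theory, 2006.

[14] Z.-Q. Luo, G. Giannakis, S. Zhang. Optimal linear decentralized estimation in a bandwidth constrained sensor network. ISIT, 2005.

[15] J. P. P. Zanetti, P. Biller, J. Meidanis. Median approximations for genomes modeled as matrices. Bull. Math. Biol., 2016.

[16] Karthik C. S., B. Laekhanukit, P. Manurangsi. On the parameterized complexity of approximating dominating set. J. ACM, 2019.

[17] B. Lin. A simple gap-producing reduction for the parameterized set cover problem. ICALP, 2019.

[18] W. Crawley-Boevey. On homomorphisms from a fixed representation to a general representation of a quiver. Trans. AMS, 1996.

[19] H. Derksen, V. Makam. Polynomial degree bounds for matrix semi-invariants. Adv. Math., 2017.

[20] V. Guruswami, S. Kopparty. Explicit subspace designs. Combinatorica, 2016.

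[21] I. M. Gelfand, V. A. Ponomarev. Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. Colloq. Math. Soc. János Bolyai 5, 1972.

[22] G. Medina, A. Zavadskij. The four subspace problem: An elementary solution. Linear Algebra Appl., 2004.

[23] G. Elek. Infinite dimensional representations of finite dimensional algebras and amenability. Math. Ann., 2017.

[24] S. Eckert. Tame hereditary path algebras and amenability. Preprint, 2018.

[25] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

## Appendix A: Background Results

**Fact A (Set Cover [16, 17]).** For every computable function $\Phi(k)\ge k$, it is W[1]-hard, with parameter $k$, to distinguish set systems that have a cover by at most $k$ sets from those in which every cover has more than $\Phi(k)$ sets.

Call a system with four subspaces a *quadruple*. The *graph quadruple* of a square matrix $S$ lives on $\mathbb R^r\oplus\mathbb R^r$ and has subspaces $\{(v,0)\}$, $\{(0,v)\}$, $\{(v,v)\}$ and $\{(v,Sv)\}$. A quadruple on $\mathbb R^r$ is *$w$-banded* if each subspace has a basis of $0/1$ vectors, each supported within $w$ consecutive coordinates.

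**Fact B (Four subspaces [21]; over any field [22]).** There is an absolute constant $w\ge4$ such that every indecomposable real quadruple is isomorphic to a graph quadruple or to a $w$-banded quadruple.

The banded form is read off the list of canonical forms by interleaving the two halves of the basis.

**Fact C (Real algebraic geometry [25]).**

1. Quantifiers in first-order formulas over the reals can be eliminated effectively.
2. Projection does not increase the dimension of a semialgebraic set. The dimension of the set is at most that of its projection plus the largest dimension of a fibre.
3. For a fixed number of variables, one can decide in polynomial time whether a system of densely encoded rational polynomial equations and inequations has a real solution, and find a real algebraic solution if it does.

## Appendix B: Complete Proofs

### B.1 Supporting Lemmas

**Lemma 5 (Heavy subsystem).** *If $K_1,\dots,K_M\subseteq\mathbb R^D$ satisfy $\sum_i\dim K_i\ge\kappa MD$, then $(T;K_1\cap T,\dots,K_M\cap T)$ is heavy for some subspace $T\ne0$.*

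*Proof.* Take a nonzero $T$ of least dimension with $\sum_i\dim(K_i\cap T)\ge\kappa M\dim T$. Let $q\ne0$ be a linear map on $T$ with kernel $T'$. Then $\sum_i\dim(K_i\cap T')\le\kappa M\dim T'$, by minimality or because $T'=0$. Subtracting the two inequalities gives (2). ∎

**Lemma 6 (One random block).** *Let $\mathcal T$ be heavy. Draw standard Gaussian vectors $a_1,\dots,a_p\in\mathbb R^d$ and uniform labels $i_1,\dots,i_p\in[M]$, all independently. Let*

$$\mathcal H=\{\phi:T\to\mathbb R^d\ :\ a_j^\top\phi\text{ vanishes on }K_{i_j}\text{ for all }j\}.$$

*If $p=d/\kappa$, then $\mathbb E\dim\mathcal H\le\sqrt d\,\dim T$.*

*Proof.* Write $e(p,d)=\mathbb E\dim\mathcal H$ for arbitrary integers $p,d\ge0$. Then $e(0,d)=d\dim T$ and $e(p,0)=0$.

Let $d\ge1$, and draw one more vector $a$ with label $i$. Let $q$ be a linear map on $T$ whose coordinates form a basis of the space of functionals $\{a^\top\phi:\phi\in\mathcal H\}$. We compare two constraints on $\mathcal H$:

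- Requiring $a^\top\phi$ to vanish on all of $T$ lowers the dimension by $\operatorname{rank}q$.
- Requiring $a^\top\phi$ to vanish on $K_i$ lowers the dimension by $\dim q(K_i)$.

By (2), the dimension after the second constraint, averaged over $i$, is at most

$$\dim\mathcal H-\kappa\operatorname{rank}q=(1-\kappa)\dim\mathcal H+\kappa\dim\{\phi\in\mathcal H:a^\top\phi=0\}.$$

The last space consists of the maps into $a^\perp$ that satisfy the first $p$ constraints. Given $a$, the projections of $a_1,\dots,a_p$ onto $a^\perp$ are independent standard Gaussians. That space therefore has expected dimension $e(p,d-1)$, and

$$e(p+1,d)\le(1-\kappa)\,e(p,d)+\kappa\,e(p,d-1).$$

Induction on $p$ gives $e(p,d)\le\dim T\cdot\mathbb E\,(d-\mathrm{Bin}(p,\kappa))_+$. For $p=d/\kappa$, the binomial variable has mean $d$ and variance at most $d$. The expectation is then at most $\sqrt d$. ∎

**Lemma 7 (Rank on a grid).** *Let $E(x)$ be a real matrix of any size whose entries are affine in $x\in\mathbb R^v$, and let $\rho$ be its generic rank. For $x$ uniform in $[g]^v$, we have $\mathbb E\operatorname{rank}E(x)\ge(1-v/g)\rho$.*

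*Proof.* Choose a generically nonsingular $\rho\times\rho$ submatrix. Over the field $\mathbb R(x_2,\dots,x_v)$, its determinant is a nonzero polynomial in $x_1$ of degree at most $\rho$. At each value of $x_1$, the determinant vanishes to order at least the corank of the submatrix there. These coranks therefore sum to at most $\rho$ over $x_1\in[g]$.

Substituting a uniform $x_1$ thus leaves expected generic rank at least $(1-1/g)\rho$. Repeating this for each variable gives $(1-1/g)^v\rho\ge(1-v/g)\rho$. ∎

**Lemma 8 (The code works for all systems).** *For the matrix $A$ of Section 3 and every heavy system $\mathcal T$,*

$$\dim\operatorname{Hom}(\mathcal T,A)\le\eta D\dim T.$$

*Proof.* For fixed labels, the space $\mathcal H$ of Lemma 6 is the kernel of a matrix with $d\dim T$ columns. Its entries are linear in the $pd$ entries of $a_1,\dots,a_p$. Gaussian vectors attain the generic rank almost surely. By Lemmas 6 and 7, vectors drawn uniformly from $[g]^d$ satisfy

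$$\mathbb E\dim\mathcal H\le\Bigl(\frac1{\sqrt d}+\frac{pd}g\Bigr)d\dim T\le\frac\eta2\,d\dim T.$$

By the Schwartz–Zippel lemma, these vectors span $\mathbb R^d$ with probability at least $1-d/g\ge1/2$. Conditioning on that event gives the uniform distribution on blocks, and at most doubles the expectation. Finally, $\operatorname{Hom}(\mathcal T,A)$ is the direct sum of the spaces $\mathcal H$ over all $J=D/d$ blocks. ∎

**Lemma 9 (A generic check removes every map).** *Let $\mathcal T$ be heavy with $\dim T\le D$. Then some $R\in\mathbb R^{b\times D}$ satisfies $R\phi\ne0$ for all nonzero $\phi\in\operatorname{Hom}(\mathcal T,A)$.*

*Proof.* For each $r\in[D]$ we construct a semialgebraic family $\mathcal S_r$ of rank-$r$ maps into $\mathbb R^D$ with two properties. Its dimension is less than $br$, and every rank-$r$ element of $\operatorname{Hom}(\mathcal T,A)$ has the same range as one of its members.

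*Case $r\ge b/(2M)$.* Let $\mathcal S_r$ be the set of rank-$r$ elements of $\operatorname{Hom}(\mathcal T,A)$. By Lemma 8, its dimension is at most $\eta D^2=b^2/(4M)\le br/2$.

*Case $r<b/(2M)$.* Let $\mathcal S_r$ consist of the injective maps $\psi:\mathbb R^r\to\mathbb R^D$ that lie in $\operatorname{Hom}(\mathcal T',A)$ for some heavy system $\mathcal T'$ on $\mathbb R^r$. Describe the subspaces of $\mathcal T'$ as the ranges of $M$ matrices of size $r\times r$. Heaviness is a first-order condition on these matrices. Fact C and Lemma 8 give

$$\dim\mathcal S_r\le Mr^2+\eta Dr<br/2+br/4.$$

A rank-$r$ element of $\operatorname{Hom}(\mathcal T,A)$ factors as $\psi q$, with $q:T\to\mathbb R^r$ surjective and $\psi$ injective. The image of $\mathcal T$ under $q$ is heavy, so $\psi\in\mathcal S_r$.

In both cases, for fixed $\psi\in\mathcal S_r$, the matrices $R$ with $R\psi=0$ form a space of dimension $b(D-r)$. The matrices that annihilate some member of $\mathcal S_r$ therefore form a semialgebraic set of dimension less than $bD$. Finitely many such sets cannot cover $\mathbb R^{b\times D}$. ∎

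**Lemma 10 (Few usable checks).** *Let $K_1,\dots,K_M\subseteq\mathbb R^D$ satisfy $\sum_i\dim K_i\ge\kappa MD$. There is a unit vector $z$ such that fewer than $\Phi$ real numbers $x$ admit a matrix $F\in\mathbb R^{D\times D}$ with*

$$A_iF(K_i)=0\ \text{ for all }i,\qquad R(x)F=0,\qquad Fz\ne0.$$

*Proof.* Take the heavy system $\mathcal T$ from Lemma 5 and a unit vector $z\in T$. Any such $F$ restricts to a nonzero element of $\mathcal H=\operatorname{Hom}(\mathcal T,A)$ that $R(x)$ annihilates. If $\mathcal H=0$, there is no such $F$.

Otherwise, consider the matrix of the linear map $\phi\mapsto R\phi$ on $\mathcal H$. By Lemma 9, one of its minors of order $\dim\mathcal H$ is a nonzero polynomial in the entries of $R$. Its degree is $\dim\mathcal H\le\eta D^2<D^2$. By (K), substituting $R(x)$ gives a nonzero polynomial in $x$ of degree less than $\Phi$. Every $x$ in the statement is a root of this polynomial. ∎

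### B.2 Proof of Theorem 1

We apply the construction of Section 3 to the instances of Fact A.

*Step 1 (Feasibility).* Since $2b\le D$, the stack of $R(x)$ and $R(x')$ has a $2b\times2b$ minor. By (K), this minor is a nonzero polynomial of degree less than $\Phi$ in each of $x$ and $x'$. Each element $u$ lies in at least $\Phi$ sets, so the minor is nonzero at some pair $(c,c')$ with $u\in S_c\cap S_{c'}$.

The row spaces of $R(c)$ and $R(c')$ then meet only in $0$, which gives $\ker R(c)+\ker R(c')=\mathbb R^D$. We can therefore compute rational matrices $F^0_{uc}$ that satisfy the last two conditions of (3). Setting $V_{uc}=AF^0_{uc}$ gives an exact fit.

*Step 2 (A small cover gives a cheap fit).* Suppose at most $k$ sets cover $U$, and assign each $u$ to a set $S_{c(u)}$ of the cover that contains it. Let $P$ be the orthogonal projection onto the intersection of the spaces $\ker R(c)$ over the cover. Then $\operatorname{rank}(I-P)\le kb$. Put

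$$F_{uc}=\mathbf 1[c=c(u)]\,P+F^0_{uc}(I-P),\qquad V_{uc}=AF_{uc}.$$

These matrices satisfy (3). Every row of $V_{i,uc}=A_iF_{uc}$ lies in the sum of the row spaces of $A_iP$ and $I-P$, whatever the pair $(u,c)$. Hence

$$\operatorname{rank}W_i\le s+kb\le(1/\kappa+\varepsilon)D/M.$$

*Step 3 (A cheap fit gives a bounded cover).* Suppose an exact fit has $B(W)\le(1-\kappa)MD$. The kernels $K_i=\ker W_i^\top$ satisfy the hypothesis of Lemma 10. Let $z$ be the vector it provides.

By (3), every $F_{uc}$ satisfies $R(c)F_{uc}=0$ and $A_iF_{uc}(K_i)=V_{i,uc}(K_i)=0$. Moreover, $\sum_cF_{uc}z=z\ne0$ for each $u$. So each $u$ lies in a set $S_c$ with $F_{uc}z\ne0$. By Lemma 10, fewer than $\Phi$ indices $c$ arise in this way, and their sets cover $U$.

Both $t=D$ and $\Phi$ are computable functions of $k$, so Fact A proves the theorem. ∎

### B.3 Proof of Theorem 2

**Lemma 11 (Few types suffice).** *For every $\delta>0$ there is an $L$ with the following property. Every quadruple $(\mathbb R^t;K_1,\dots,K_4)$ has subspaces $K_a'\subseteq K_a$, with $\dim K_a'\ge\dim K_a-\delta t$, such that $(\mathbb R^t;K_1',\dots,K_4')$ is a direct sum of quadruples of dimension at most $L$ from at most $L$ isomorphism classes.*

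*Proof.* Let $\ell=\lceil(2w+1)/\delta\rceil$. Decompose the quadruple into indecomposables and apply Fact B.

*Graph summands.* Their direct sum is the graph quadruple of a single matrix $S$. Similar matrices give isomorphic quadruples, so we may put $S$ in rational canonical form. Its blocks are the companion matrices of monic polynomials $f_1\mid f_2\mid\cdots$. Polynomials of equal degree in this chain are equal. The blocks of size at most $\ell$ therefore give at most $\ell$ classes, each of dimension at most $2\ell$.

For a block of size $r>\ell$, order the basis of $\mathbb R^r\oplus\mathbb R^r$ as $e_1,e_1',e_2,e_2',\dots$. The first three subspaces have bases $\{e_j\}$, $\{e_j'\}$ and $\{e_j+e_j'\}$. The fourth has a basis consisting of $\{e_j+e'_{j+1}:j<r\}$ and one more vector. Discarding that vector makes the summand $w$-banded. In total this discards at most $t/\ell$ vectors.

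*Banded summands.* Cut the coordinates of each banded summand into consecutive intervals of length $\ell$, the last possibly shorter. There are at most $t/\ell$ cuts in total. Discard every basis vector that crosses a cut. The vectors crossing a given cut are supported on $2w$ coordinates, so each subspace loses at most $2w$ vectors per cut.

What remains splits into quadruples of dimension at most $\ell$ whose subspaces are spanned by $0/1$ vectors. The number of such quadruples depends only on $\ell$. Each subspace has lost at most $(2w+1)t/\ell\le\delta t$ dimensions. ∎

We now analyze Algorithm 1, with $L$ taken from Lemma 11 at $\delta=\varepsilon/4$. Its first line does not change $B^\star$, because the old and new targets are left multiples of each other.

*Step 1 (The search).* Fix a partition and a shape. For fixed $\theta$, (4) is a homogeneous linear system in $(G,Z_1,\dots,Z_4)$. Its coefficient matrix $E(\theta)$ is affine in $\theta$. Expand the adjugate

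$$\operatorname{adj}\bigl(\zeta I+E(\theta)^\top E(\theta)\bigr)=\sum_{l\ge0}\zeta^l\,\Pi_l(\theta).$$

If $E(\theta)$ has nullity $l+1$, then diagonalizing $E^\top E$ shows that $\Pi_l(\theta)$ is a nonzero multiple of the orthogonal projection onto $\ker E(\theta)$.

Draw a vector $y$ with independent entries uniform in $[4t]$. For each $l$, read $\Pi_l(\theta)y$ as a candidate $(G,Z_1,\dots,Z_4)$, and solve for $\theta$ in

$$E(\theta)\Pi_l(\theta)y=0,\qquad\det G\ne0,\qquad\det(H_{aj}H_{aj}^\top)\ne0\ \text{ for all }a,j.$$

There are at most $4L^3$ variables. The polynomials have polynomial degree and bit size, and can be computed by interpolation. By Fact C, the search takes polynomial time. There are polynomially many partitions and shapes.

Suppose the conditions in line 3 of the algorithm can be met at some $\theta^\star$. At $\theta^\star$ and the appropriate $l$, the determinant of the candidate $G$ is a nonzero polynomial of degree $t$ in $y$. By the Schwartz–Zippel lemma, the search succeeds with probability at least $3/4$.

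*Step 2 (The score bounds the cost).* After a successful search, the matrices $G^{-1}Z_a$ fit $Y$ exactly. Since $H_aZ_a=0$, the $a$-th has rank at most $t-\sum_j\nu_jh_{aj}$. Each module in group $a$ receives a submatrix of it. The total rank is thus at most the score.

*Step 3 (A good shape exists).* Let $W^\star$ be an optimal fit, with ranks $r_i$. For a given partition, let $\bar W_a$ concatenate its matrices in group $a$. Then

$$\sum_a\mu_a\operatorname{rank}\bar W_a\le\sum_a\mu_a\sum_{i\in\text{group }a}r_i.$$

A given module lies in group $a$ for exactly $\mu_a$ of the $M$ shifts. The right-hand side therefore has average $\gamma_MB^\star$ over the shifts. Choose a shift for which it is at most this average.

Apply Lemma 11 to $K_a=\ker\bar W_a^\top$. It gives a shape, parameters $\theta^\star$ for which every $H_{aj}$ has full row rank, and an invertible $G$ such that $G^\top$ maps the row space of $H_a(\theta^\star)$ onto $K_a'$. Then $Z_a=G\bar W_a$ solves (4). The score is at most

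$$\sum_a\mu_a(\operatorname{rank}\bar W_a+\delta t)\le\gamma_MB^\star+\delta Mt\le(1+\varepsilon)\gamma_MB^\star,$$

where we used $t\le B^\star$ and $M\le4\gamma_M$. By Step 1, this search succeeds with probability at least $3/4$. ∎

### B.4 Proof of Corollary 3

Theorem 2 gives the upper bound, and $\gamma_M=1$ for $M\le4$. Let $M\ge5$, and suppose an algorithm attains a factor $\alpha$ with $1\le\alpha<M/4$. Choose a rational $\varepsilon\in(0,1)$ with $\alpha(2+\varepsilon)\le M/2$, and apply Theorem 1 with $\kappa=1/2$. In the Yes case the algorithm finds a fit of total rank at most $Mt/2$. In the No case no such fit exists. This contradicts Assumption 1. ∎

### B.5 Proof of Theorem 4

*Step 1 (A quantitative form of Lemma 10).* Let $\mathsf P(\Lambda,\delta)$ be the following statement, in which matrix norms are Frobenius norms.

> For all orthogonal projections $P_1,\dots,P_M$ on $\mathbb R^D$ with $\sum_i\operatorname{tr}P_i\ge\kappa MD$, there is a unit vector $z$ for which no family $(x_j,F_j)_{j\in[\Phi]}$ satisfies, for all $i$ and all $j\ne j'$,
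> $$|x_j|\le\Lambda,\qquad|x_j-x_{j'}|\ge1,\qquad\|F_j\|\le\Lambda,\qquad\|F_jz\|\ge1/\Lambda,$$
> $$\|R(x_j)F_j\|\le\delta,\qquad\|A_iF_jP_i\|\le\delta.$$

We claim that for each $\Lambda\ge2$ it holds for all small $\delta>0$. Otherwise, take violating tuples of projections along a sequence $\delta\to0$, and pass to a convergent subsequence. Let $z$ be the vector that Lemma 10 assigns to the ranges of the limit projections. Each violating tuple admits a family for this $z$. The families are bounded, so a further subsequence converges. Its limit consists of $\Phi$ distinct numbers $x_j$, with matrices $F_j$, that contradict Lemma 10.

The statement $\mathsf P$ is a first-order formula computable from $k$. Eliminate its quantifiers and substitute an integer $\Lambda\ge2$. The truth value is constant for $\delta$ between $0$ and the least positive root of the resulting nonzero integer polynomials. By Cauchy's root bound, we can compute a rational $\delta\in(0,1/2]$ with at most $f(k)\log\Lambda$ bits for which $\mathsf P(\Lambda,\delta)$ holds, where $f$ is computable.

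*Step 2 (The instance).* Start from (3) and the matrices $F^0_{uc}$ of Appendix B.2. Compute integers

$$\Lambda_0\ge\|A\|\sum_{u,c}\bigl(1+\|F^0_{uc}\|\bigr),\qquad\Lambda\ge\max\{2N,\ C\Lambda_0\|A^+\|\}.$$

Take $\delta$ from Step 1, and set $\xi=\delta/(C\Lambda_0)$ and $\tau=\xi^2\Lambda_0^2$. Replace $X$ by $[X\ \ \xi I]$ and $Y$ by $[Y\ \ 0]$. The new input matrix has full row rank, and $t$ is unchanged. The new loss equals the sum of the squared residuals of (3), plus $\xi^2\|W\|^2$. The reduction still takes time $f(k)\,\mathrm{poly}(N,|U|)$ for a computable $f$.

*Step 3 (A small cover gives small loss).* The fit constructed in Step 2 of Appendix B.2 has zero residuals and norm at most $\Lambda_0$. Its loss is at most $\tau$.

*Step 4 (Small loss gives a bounded cover).* Suppose $B(W)\le(1-\kappa)MD$ and the loss is at most $C\tau$. Then $\|W\|\le C\Lambda_0$, so $\|F_{uc}\|\le\Lambda$. Also, every residual of (3) has norm at most $\delta$.

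Let $P_i$ project onto $\ker W_i^\top$, and take $z$ from $\mathsf P(\Lambda,\delta)$. Since $V_{i,uc}P_i=0$, the three residuals give

$$\|A_iF_{uc}P_i\|\le\delta,\qquad\|R(c)F_{uc}\|\le\delta,\qquad\Bigl\|\sum_cF_{uc}z\Bigr\|\ge\frac12.$$

Each $u$ therefore lies in a set $S_c$ with $\|F_{uc}z\|\ge1/(2N)\ge1/\Lambda$. By $\mathsf P(\Lambda,\delta)$, fewer than $\Phi$ distinct indices $c$ arise in this way. Their sets cover $U$, and Fact A completes the proof. ∎
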